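\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cF}{\overline{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cnt}[1]{\left\langle #1\right\rangle}

\begin{document}
\begin{frontmatter}
\title{Coalition Power in Stochastic Games\\ with Private and Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Naumov and Ros axiomatized the power of a coalition, acting by pure strategies, to achieve a goal while avoiding failure with at least a given probability. We extend their completeness theorem in two directions at once. The probability bound may concern any formula, and the agents may randomize, with an arbitrary family of groups able to share a source of randomness. For each such family we give a sound and weakly complete finitary system, assuming finitely many actions whenever randomization is allowed. The systems differ in one side condition, which reflects Nash's existence theorem. With rational bounds, satisfiability is PSPACE-complete. For pure strategies, we prove strong completeness when the language omits both the empty and the grand coalition. Either coalition rules out a strongly complete finitary system, which refutes a theorem in the preprint of Naumov and Ros.
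\end{abstract}
\end{frontmatter}

\section{Introduction}

This article is about what coalitions can guarantee in a stochastic game when their members may roll dice. Consider a drone $a$ that needs guidance from a ground station $b$ in order to land, and a jammer $c$. Each of the three picks one of two radio channels. If $a$ and $b$ pick the same channel and $c$ picks the other, then the drone lands on its pad. Otherwise it descends blindly, landing in a field with probability $0.8$ and crashing with probability $0.2$. The crash is a \emph{failure} state.

Naumov and Ros~\cite{nr19} write $[C]_p\phi$ when coalition $C$ can make $\phi$ true in every non-failure outcome while avoiding failure with probability at least $p$. In our example,
$$[a,b]_{0.8}(\mbox{``The drone has landed''}).$$
This modality does not measure the chance of reaching the pad. We therefore use a modality $[C]_p(\phi,\psi)$, which says that $C$ can make $\phi$ true in every non-failure outcome while reaching a non-failure state \emph{that satisfies $\psi$} with probability at least $p$. Whether
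$$[a,b]_{p}(\mbox{``The drone has landed''},\mbox{``The drone is on the pad''})$$
holds depends on how the coalition may randomize. The best $p$ is $0$ with pure strategies, $1/4$ if $a$ and $b$ have private dice, and $1/2$ if they share a die. The example is a form of the team matching pennies game of Brice, Henzinger, and Thejaswini~\cite{bht26}, from whom we take the model of dice visible to prescribed groups.

Dice also change which formulae are valid. With three agents, the formula
$$[\varnothing]_1\top\to[a,b]_{1/2}(\top,v)\vee[b,c]_{1/2}(\top,\neg v)$$
can be false under pure strategies. If $a$ and $c$ have dice, then it holds in all finite games: fix an action of $b$ and apply the minimax theorem. The stronger formula
$$[\varnothing]_1\top\to[a,b]_{1/2}(\top,v)\vee[c]_{1/2}(\top,\neg v)$$
can still be false with private dice, and becomes valid once $a$ and $b$ also share a die. We axiomatize all such laws, for every pattern of sharing.

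The logic of coalition power is due to Pauly~\cite{p02}. Its temporal extension ATL~\cite{ahk02} was axiomatized by Goranko and van Drimmelen~\cite{gd06}. Naumov and Ros introduced probabilities of failure in~\cite{nr18,nr19}. The journal version~\cite{nr21}, according to its abstract, separates games with stochastic failures from games with stochastic transitions, axiomatizes the former, and gives an example of a non-trivial property of the latter. Our comparisons and numbered references concern the preprint~\cite{nr19}.

Randomized strategies appear in probabilistic ATL~\cite{cl07,knps} and, with private and shared randomness distinguished, in the logic IRATL~\cite{bhmst26}. These works address model checking. Sack and van der Hoek~\cite{sh14} gave an infinitary complete logic of mixed strategies in normal-form games. Modular coalgebraic methods~\cite{cp07,sp11} provide complete calculi and PSPACE procedures for two-sorted compositions of coalition logic and probability logic, so they come close to the pure case of our results. In such a composition the coalition first picks a pure profile and chance moves afterwards, which leaves out randomization by the agents. We know of no earlier axiomatization of probability-threshold coalition modalities in finite stochastic games with private or partially shared randomness.

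\section{Outline of the Contribution}

Section~\ref{sec:syntax} defines the semantics relative to a family $\R$ of groups that can share a die. Section~\ref{sec:systems} introduces a system $\cL_\R$, and Section~\ref{sec:sound} proves it sound. Our main result, Theorem~\ref{thm:complete} in Section~\ref{sec:complete}, is that $\cL_\R$ is weakly complete with respect to finite games, for every $\R$ and in every fragment of the language. Theorem~\ref{thm:old} shows that, in the language of~\cite{nr19}, the original axioms are sound and weakly complete for every $\R$. The completeness theorem \cite[Theorem~2]{nr19} is its case $\R=\{\varnothing\}$. Theorem~\ref{thm:strong} gives strong completeness for pure strategies in the absence of the empty and the grand coalition.

Section~\ref{sec:incomplete} determines exactly when the logic of one family is contained in that of another. It also shows that neither coalition can be restored in Theorem~\ref{thm:strong}. This strengthens \cite[Theorem~4]{nr19} and refutes \cite[Theorem~3]{nr19}. Section~\ref{sec:decide} proves PSPACE-completeness for rational subscripts, and Section~\ref{sec:conclusion} concludes.

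The main obstacle lies in the canonical game. Usually one defeats a coalition by a reply tailored to its exact actions, but those actions are now hidden behind dice. We overcome this by using the fact that a group without a common die can rarely agree on an unpredictable value.

\section{Syntax and Semantics}\label{sec:syntax}

Fix a finite nonempty set $A$ of agents and an infinite set of propositional variables. Subsets of $A$ are called coalitions.

\begin{definition}
Language $\Omega$ is given by the grammar
$$\phi:=v\;|\;\bot\;|\;\neg\phi\;|\;\phi\to\phi\;|\;[C]_p(\phi,\phi),$$
where $v$ is a variable, $C\subseteq A$, and $p\in[0,1]$. A \emph{fragment} is a subset of $\Omega$ that contains $\bot$ and is closed under subformulae and Boolean connectives.
\end{definition}

We abbreviate $[C]_p(\phi,\top)$ as $[C]_p\phi$. The formulae that use only such modalities form the fragment $\Phi$. Those of them that do not mention the empty coalition form the fragment $\Phi^+$. These are the two languages of~\cite{nr19}.

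\begin{definition}
A \emph{sharing structure} is a family $\R$ of coalitions that contains $\varnothing$ and is closed under subsets.
\end{definition}

Pure strategies correspond to $\R=\{\varnothing\}$, independent mixed strategies to the family of sets of size at most one, and correlated strategies to the family of all coalitions. Unless stated otherwise, $\R$ is fixed and arbitrary.

\begin{definition}
A \emph{game} $(S,F,D,P,\pi)$ consists of
\begin{enumerate}
\item a set $S$ of states and a set $F\subseteq S$ of failure states,
\item a nonempty set $D$ of actions, which must be finite unless $\R=\{\varnothing\}$,
\item a function $P:S\times D^A\times S\to[0,1]$ with $\sum_{t\in S}P(s,\delta,t)=1$ for all $s$ and $\delta$,
\item a set $\pi(v)\subseteq S$ for each variable $v$.
\end{enumerate}
The game is \emph{finite} if $S$ and $D$ are finite. We put $\cF=S\setminus F$.
\end{definition}

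\begin{definition}\label{def:strategy}
A \emph{strategy} of a coalition $C$ is a probability distribution on $D^C$ that can be generated as follows. There are finitely many independent random variables, called dice, each uniform on $[0,1]$. Each die is seen by a subset of $C$ that belongs to $\R$. The action of each member of $C$ is a measurable function of the dice that she sees, and is constant if she sees none.
\end{definition}

Every strategy has finite support. We identify a profile in $D^C$ with the point mass on it. The following properties are immediate.
\begin{enumerate}
\item[(S1)] Every profile in $D^C$ is a strategy of $C$.
\item[(S2)] A product of strategies of disjoint coalitions is a strategy of their union.
\item[(S3)] If $C\in\R$, then every distribution on $D^C$ is a strategy of $C$.
\item[(S4)] If each agent applies a function to her own action, then a strategy is turned into a strategy.
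\end{enumerate}

A \emph{subdistribution} on a set $W$ is a function $\mu:W\to[0,1]$ whose values have sum at most $1$. For a finitely supported distribution $x$ on $D^A$, the \emph{outcome} of $x$ at a state $s$ is the subdistribution $t\mapsto\sum_\delta x(\delta)P(s,\delta,t)$ on $\cF$.

\begin{definition}\label{def:sat}
For $s\in\cF$, let $s\Vdash v$ if $s\in\pi(v)$, and interpret Boolean connectives classically. Let $s\Vdash[C]_p(\phi,\psi)$ if $C$ has a strategy $\sigma$ such that, for each $\beta\in D^{A\setminus C}$, the outcome $\mu$ of $\sigma\times\beta$ at $s$ satisfies
$$\mu(\neg\phi)=0\quad\mbox{and}\quad\mu(\psi)\ge p.$$
Here $\mu(\chi)$ is the mass of the set $\|\chi\|=\{t\in\cF\mid t\Vdash\chi\}$.
\end{definition}

Thus the opponents may know the strategy, but they do not see the dice. When $\R=\{\varnothing\}$ and $\psi=\top$, this is \cite[Definition~3]{nr19}. A formula is \emph{$\R$-valid} if it holds at all non-failure states of all games. We write $X\vDash\phi$ if $\phi$ holds at every non-failure state at which all members of $X$ hold.

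\section{Logical Systems}\label{sec:systems}

A \emph{positive literal} is a formula $[C]_p(\phi,\psi)$, and its \emph{team} is $C$. A \emph{negative literal} is a formula $\neg[C]_p(\phi,\psi)$, and its \emph{team} is $A\setminus C$. In both cases $\phi$ and $\psi$ are the \emph{arguments} of the literal. The team consists of the agents whose power the literal asserts: the power to enforce a condition, or the power to spoil each attempt to enforce it.

\begin{definition}\label{def:compatible}
A finite set of literals is \emph{$\R$-compatible}, or just compatible, if distinct literals in it have disjoint teams and one of the following holds:
\begin{enumerate}
\item at most one of its negative literals has a nonempty team,
\item the teams of all its negative literals belong to $\R$.
\end{enumerate}
\end{definition}

Subsets of compatible sets are compatible.

For nonnegative integers $a_i,b_j,k$, we write $\cnt{\sum_ia_i\psi_i\le k+\sum_jb_j\theta_j}$ for a Boolean combination of the formulae $\psi_i,\theta_j$ that is true exactly when the inequality holds, with true formulae counted as $1$ and false ones as $0$.

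System $\cL_\R$ has the propositional tautologies as axioms and two rules, Modus Ponens and \emph{Balance}. To form an instance of Balance, take an $\R$-compatible set
\begin{equation}\label{eq:gamma}
\Gamma=\{[C_i]_{p_i}(\phi_i,\psi_i)\mid i\in I\}\cup\{\neg[E_j]_{q_j}(\chi_j,\theta_j)\mid j\in J\}
\end{equation}
and nonnegative integers $a_i,b_j,c_i,k,\ell$ such that
\begin{enumerate}
\item[(B1)] $\sum_ic_ip_i\ge\ell$,
\item[(B2)] $\sum_ia_ip_i\ge k+\sum_jb_jq_j$, with strict inequality if every $b_j$ is zero.
\end{enumerate}
With $\phi=\bigwedge_i\phi_i$ and $\chi=\bigwedge_j\chi_j$, the rule is
$$
\dfrac{\phi\to\cnt{\sum_ic_i\psi_i+\neg\chi\le\ell}\qquad
\phi\to\cnt{\sum_ia_i\psi_i\le k+\sum_jb_j\theta_j}}
{\neg\bigwedge\Gamma}.
$$
Empty conjunctions are $\top$. The first premise shows that the positive literals leave no probability for $\neg\chi$. The second then shows that the bounds in $\Gamma$ conflict. Counting premises of this kind come from the probability logic of Heifetz and Mongin~\cite{hm01}, see also~\cite{sp09}. The structure $\R$ enters the system only through Definition~\ref{def:compatible}.

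A formula is a \emph{theorem of $\cL_\R$ in a fragment $\Psi$} if it has a derivation consisting of formulae of $\Psi$. The default fragment is $\Omega$. We write $X\vdash\phi$ if $\bigwedge X_0\to\phi$ is a theorem for some finite $X_0\subseteq X$, and call $X$ consistent if $X\nvdash\bot$. By Zorn's lemma, each consistent subset of $\Psi$ lies in a maximal one.

As a sample derivation, we obtain the two laws from the introduction. For disjoint nonempty coalitions $O$ and $O'$, let $\mathrm{Det}(O,O')$ be the formula
$$[\varnothing]_1\top\to[A\setminus O]_{1/2}(\top,v)\vee[A\setminus O']_{1/2}(\top,\neg v).$$

\begin{lemma}\label{lem:det}
If $O,O'\in\R$, then $\mathrm{Det}(O,O')$ is a theorem of $\cL_\R$.
\end{lemma}
\begin{proof}
The literals
\begin{equation}\label{eq:det}
[\varnothing]_1(\top,\top),\quad\neg[A\setminus O]_{1/2}(\top,v),\quad\neg[A\setminus O']_{1/2}(\top,\neg v)
\end{equation}
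form a compatible set. Apply Balance with $a_1=b_1=b_2=1$ and $c_1=k=\ell=0$. Both premises are tautologies, and (B2) reads $1\ge\frac12+\frac12$.
\end{proof}

We also recall the systems $\cL$ and $\cL^+$ of~\cite{nr19}, whose languages are $\Phi$ and $\Phi^+$. Besides tautologies, they have the axioms
\begin{enumerate}
\item Cooperation: $[C]_p(\phi\to\psi)\to([E]_q\phi\to[C\cup E]_{\max\{p,q\}}\psi)$ for disjoint $C$ and $E$,
\item Monotonicity: $[C]_p\phi\to[C]_q\phi$ for $q\le p$,
\item Unachievability of Falsehood: $\neg[C]_p\bot$ for $p>0$.
\end{enumerate}
Their rules are Modus Ponens, Necessitation (from $\phi$ infer $[C]_0\phi$), and the Monotonicity rule (from $\phi\to\psi$ infer $[C]_p\phi\to[C]_p\psi$), the last being a derived rule in $\cL$. Both systems prove $[C]_p\phi\to[E]_p\phi$ for $C\subseteq E$ \cite[Lemma~4]{nr19}.

\section{Soundness}\label{sec:sound}

Suppose that each argument $\phi$ under consideration is interpreted by a subset $\|\phi\|$ of a set $W$. For a subdistribution $\mu$ on $W$, we write $\mu(\phi)$ and $\mu(\neg\phi)$ for the masses of $\|\phi\|$ and its complement.

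\begin{definition}
A subdistribution $\mu$ \emph{meets} $[C]_p(\phi,\psi)$ if $\mu(\neg\phi)=0$ and $\mu(\psi)\ge p$. Otherwise it meets $\neg[C]_p(\phi,\psi)$. It meets a set of literals if it meets each member.
\end{definition}

\begin{lemma}\label{lem:convex}
A finite convex combination of subdistributions that meet a literal also meets that literal.
\end{lemma}
\begin{proof}
This is clear for a positive literal. For $\neg[C]_p(\phi,\psi)$, discard the terms of weight zero. If a remaining term gives positive mass to $\neg\phi$, then so does the combination. Otherwise every term gives $\psi$ mass less than $p$, and so does the combination.
\end{proof}

The next lemma explains Definition~\ref{def:compatible}. Its last case adapts the fixed-point argument of Nash~\cite{n51}.

\begin{lemma}\label{lem:joint}
If all literals of a compatible set $\Gamma$ hold at a state $s$, then some subdistribution on $\cF$ meets $\Gamma$.
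\end{lemma}
\begin{proof}
Let $\lambda_j=\neg[A\setminus O_j]_{q_j}(\chi_j,\theta_j)$, for $1\le j\le m$, be the negative literals of $\Gamma$ with nonempty teams. Put $B=A\setminus\bigcup_jO_j$. The teams of the positive literals are disjoint subsets of $B$. Let $\tau$ be the product of strategies witnessing these literals and of an arbitrary profile of the other members of $B$. By (S1) and (S2), $\tau$ is a strategy of $B$.

Consider any strategy $y$ of $A\setminus B$. The outcome of $\tau\times y$ meets each positive literal of $\Gamma$ by Lemma~\ref{lem:convex}, being an average of outcomes of its witness against pure replies. It meets each negative literal of $\Gamma$ with empty team, because $\tau\times y$ is a strategy of $A$. It remains to choose $y$ so that the outcome meets $\lambda_1,\dots,\lambda_m$.

\noindent{\bf Case I:} $m\le1$. If $m=0$, there is nothing to choose. If $m=1$, then $B=A\setminus O_1$, so $s\Vdash\lambda_1$ provides a suitable $y\in D^{O_1}$.

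\noindent{\bf Case II:} $m\ge2$. Then every $O_j$ is in $\R$, and hence $D$ is finite. Let $Y$ be the compact convex set of tuples $x=(x_1,\dots,x_m)$, where $x_j$ is a distribution on $D^{O_j}$. For $\beta\in D^{O_j}$, let $\mu^x_{j,\beta}$ be the outcome of $\tau\times\prod_{l\ne j}x_l\times\beta$, and put
$$g_{j,\beta}(x)=\mu^x_{j,\beta}(\neg\chi_j)+\max\{0,\;q_j-\mu^x_{j,\beta}(\theta_j)\}.$$
This function is continuous and nonnegative. It is positive exactly when $\mu^x_{j,\beta}$ meets $\lambda_j$. By (S2) and (S3), $\tau\times\prod_{l\ne j}x_l$ is a strategy of $A\setminus O_j$. Since $s\Vdash\lambda_j$, it follows that $\sum_\beta g_{j,\beta}(x)>0$. Therefore,
$$x'_j(\beta)=\frac{g_{j,\beta}(x)}{\sum_{\beta'}g_{j,\beta'}(x)}$$
defines a continuous map from $Y$ to $Y$. By Brouwer's theorem it has a fixed point $x$. Take $y=\prod_jx_j$. For each $j$, the outcome of $\tau\times y$ equals $\sum_\beta x_j(\beta)\mu^x_{j,\beta}$, and every term of positive weight meets $\lambda_j$. By Lemma~\ref{lem:convex}, so does the outcome.
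\end{proof}

\begin{theorem}\label{thm:sound}
Every theorem of $\cL_\R$ is $\R$-valid.
\end{theorem}
\begin{proof}
It suffices to show that Balance preserves truth at all non-failure states of a given game. Suppose that its premises hold throughout $\cF$ and that $s\Vdash\bigwedge\Gamma$. By Lemma~\ref{lem:joint}, some $\mu$ meets $\Gamma$. This $\mu$ is concentrated on $\|\phi\|$ and has total mass at most $1$. Summing the inequality of the first premise against $\mu$ gives $\sum_ic_ip_i+\mu(\neg\chi)\le\ell$. Hence $\mu(\neg\chi)=0$ by (B1). As $\mu$ meets the negative literals, $\mu(\theta_j)<q_j$ for every $j$. The second premise gives
$$\sum_ia_ip_i\le k+\sum_jb_j\mu(\theta_j)\le k+\sum_jb_jq_j,$$
where the last inequality is strict if some $b_j$ is positive. This contradicts (B2).
\end{proof}

\section{Completeness}\label{sec:complete}

We first prove a converse of Lemma~\ref{lem:joint}: if each compatible subset of a set of literals can be met, then a single round of play realizes the whole set. We then show that maximal consistent sets satisfy this hypothesis, and assemble the canonical game. Throughout, $n=|A|$.

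We use the following case of Finner's inequality~\cite{f92}. Suppose that each of the events $H_1,\dots,H_b$ is determined by a subfamily of a finite family of independent random variables, and that each variable is in at most $d\ge1$ of these subfamilies. Then $\Pr(\bigcap_iH_i)\le\prod_i\Pr(H_i)^{1/d}$. Renou et al.~\cite{r19} used this inequality to bound correlations in networks. The cost of independent randomization for teams was studied by Schulman and Vazirani~\cite{sv19}.

\begin{lemma}\label{lem:agree}
Let $0<\eta<1$. Suppose that a coalition $C$ follows a strategy and that the action of each $a\in C$ determines an element $X_a$ of a finite set $K$. Call $u\in K$ \emph{popular} if $\Pr(X_a=u)>\eta$ for some $a\in C$. Then
\begin{enumerate}
\item at most $n/\eta$ elements are popular,
\item if $B\subseteq C$ and $B\notin\R$, then the probability that all $X_a$ with $a\in B$ take the same unpopular value is at most $n\eta^{1/n}$.
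\end{enumerate}
\end{lemma}
\begin{proof}
Each agent accounts for at most $1/\eta$ popular elements, which proves item~1. For item~2, note that $b=|B|$ is positive. If $b=1$, then the member of $B$ sees no die, so her value is constant and hence popular.

Let $b\ge2$. Since $\R$ is closed under subsets, each die is seen by at most $b-1$ members of $B$. Put $m_u=\max_{a\in B}\Pr(X_a=u)$. For unpopular $u$, Finner's inequality gives
$$\Pr(X_a=u\mbox{ for all }a\in B)\le m_u^{b/(b-1)}\le m_u\,\eta^{1/(b-1)}\le m_u\,\eta^{1/n}.$$
Sum over $u$ and use $\sum_um_u\le b\le n$.
\end{proof}

Now let $\Lambda$ be a set of literals whose arguments are interpreted in a set $W$. Call $\Delta\subseteq\Lambda$ \emph{coherent} if each compatible subset of $\Delta$ is met by some subdistribution on $W$. A map $M$ from $D^A$ to subdistributions is extended to finitely supported distributions on $D^A$ by averaging.

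\begin{lemma}[realization]\label{lem:real}
Assume one of the following:
\begin{enumerate}
\item[\rm(F)] $W$ and $\Lambda$ are finite,
\item[\rm(P)] $\R=\{\varnothing\}$ and no literal of $\Lambda$ has an empty team.
\end{enumerate}
Then there is a nonempty set $D$, finite in case {\rm(F)}, such that each coherent $\Delta\subseteq\Lambda$ has a map $M_\Delta$ from $D^A$ to subdistributions on $W$ with these properties.
\begin{enumerate}
\item For each positive $\lambda\in\Delta$ with team $C$, there is $\alpha\in D^C$ such that $M_\Delta(\alpha\times\beta)$ meets $\lambda$ for all $\beta\in D^{A\setminus C}$.
\item For each negative $\lambda\in\Delta$ with team $O$ and each strategy $\sigma$ of $A\setminus O$, there is $\beta\in D^O$ such that $M_\Delta(\sigma\times\beta)$ meets $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the family of compatible subsets of $\Lambda$ that are met by some subdistribution. For each $\Gamma\in\mathcal G$, fix such a subdistribution $\mu_\Gamma$.

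\medskip\noindent{\bf Tolerance.} In case (F), there is $\epsilon\in(0,1)$ such that, for each negative $\lambda\in\Lambda$ and each probability vector $w$ on $\mathcal G$,
\begin{equation}\label{eq:tolerance}
\mbox{if }\sum_{\Gamma\not\ni\lambda}w_\Gamma\le\epsilon,\mbox{ then }\sum_\Gamma w_\Gamma\mu_\Gamma\mbox{ meets }\lambda.
\end{equation}
Indeed, the vectors $w$ for which the combination does not meet $\lambda$ form a compact set. On that set, the continuous function $\sum_{\Gamma\not\ni\lambda}w_\Gamma$ is positive by Lemma~\ref{lem:convex}, and so is bounded away from zero. There are only finitely many $\lambda$. In case (P), put $\epsilon=1/2$.

\medskip\noindent{\bf Actions.} Choose $\eta\in(0,1)$ with $2^nn\eta^{1/n}\le\epsilon/2$. Put $N=\lceil n/\eta\rceil$ and take a finite set $K$ of \emph{keys} with $|K|\ge N+2nN/\epsilon$. Let $D$ consist of all triples $(\lambda,u,Z)$, where $\lambda\in\Lambda\cup\{*\}$, $u\in K$, and $Z\subseteq K$ has at most $N$ elements. An agent who takes this action \emph{names} $\lambda$, \emph{presents} $u$, and \emph{bans} the keys in $Z$. Naming a formula is the familiar device used in~\cite{gd06,nr19}. Keys and bans are added to handle randomization.

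\medskip\noindent{\bf Outcomes.} Fix a coherent $\Delta$ and a profile $\delta\in D^A$. A literal of $\Delta$ is \emph{requested} if all members of its team name it. Distinct requested literals have disjoint teams, and literals of $\Delta$ with empty teams are always requested. Under either (F) or (P), only finitely many literals are requested.

A requested negative literal \emph{overrides} if its team is not in $\R$, all members of the team present the same key, and no agent bans that key. Let $\Gamma(\delta)$ consist of
\begin{enumerate}
\item[(a)] all requested positive literals,
\item[(b)] all negative literals of $\Delta$ with empty teams,
\item[(c)] one arbitrarily chosen overriding literal if there is any, and otherwise all requested negative literals whose teams are in $\R$.
\end{enumerate}
The two alternatives in (c) match the two items of Definition~\ref{def:compatible}. So $\Gamma(\delta)$ is compatible, and it belongs to $\mathcal G$ by coherence. Define $M_\Delta(\delta)=\mu_{\Gamma(\delta)}$.

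\medskip\noindent{\bf Positive literals.} If all members of $C$ name $\lambda$, then $\lambda\in\Gamma(\delta)$ whatever the others do. This proves property~1.

\medskip\noindent{\bf Negative literals.} If $O=\varnothing$, then $\lambda\in\Gamma(\delta)$ for all $\delta$, and Lemma~\ref{lem:convex} applies. Suppose that $O\ne\varnothing$, and put $C=A\setminus O$. Apply Lemma~\ref{lem:agree} to the keys presented under $\sigma$. The set $Z$ of popular keys has at most $N$ elements.

In every play, the members of $C$ together ban at most $nN$ keys. Since $|K\setminus Z|\ge2nN/\epsilon$, some $u\in K\setminus Z$ is banned by them with probability at most $\epsilon/2$. Let $\beta$ assign the action $(\lambda,u,Z)$ to every member of $O$, and draw $\delta$ from $\sigma\times\beta$.

Suppose that a literal other than $\lambda$ overrides. Its team $B$ is contained in $C$, because the members of $O$ name $\lambda$. Also $B\notin\R$, and the common key of $B$ is unpopular, because the members of $O$ ban $Z$. By Lemma~\ref{lem:agree} and a union bound over $B$, this has probability at most $2^nn\eta^{1/n}\le\epsilon/2$.

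Thus, with probability at least $1-\epsilon$, nobody bans $u$ and no literal other than $\lambda$ overrides. On this event $\lambda\in\Gamma(\delta)$. Indeed, if $O\notin\R$, then $\lambda$ is the only overriding literal. If $O\in\R$, then nothing overrides and $\lambda$ is requested.

In case (F), property~2 now follows from~(\ref{eq:tolerance}). In case (P), the profile $\delta$ is deterministic, so an event of probability at least $1/2$ is certain, and property~2 follows as well.
\end{proof}

The next lemma supplies coefficients for Balance. They can be taken to be integers even when the subscripts are irrational.

\begin{lemma}\label{lem:alt}
Let $U,I,J$ be finite sets. For $i\in I$ and $j\in J$, let $g_i,h_j:U\to\mathbb Z$ and $p_i,q_j\in\mathbb R$. Suppose that no subdistribution $\mu$ on $U$ satisfies $g_i\cdot\mu\ge p_i$ for all $i$ and $h_j\cdot\mu<q_j$ for all $j$. Then there are nonnegative integers $a_i,b_j,k$ that satisfy {\rm(B2)} and
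\begin{equation}\label{eq:pointwise}
\sum_ia_ig_i(t)\le k+\sum_jb_jh_j(t)\quad\mbox{for all }t\in U.
\end{equation}
\end{lemma}
\begin{proof}
Motzkin's transposition theorem~\cite[Chapter~7]{s86} states that if a system $Hx<q$, $Gx\le r$ has no solution, then there are $y,z\ge0$ with $yH+zG=0$ and $yq+zr\le0$, the latter strictly if $y=0$. Apply it to the given inequalities together with $\mu\ge0$ and $\sum_t\mu(t)\le1$. This yields a nonnegative \emph{real} vector $(a,b,k)$ satisfying (B2) and~(\ref{eq:pointwise}).

The nonnegative solutions of~(\ref{eq:pointwise}) form a rational polyhedral cone. Hence $(a,b,k)$ is a combination, with positive coefficients, of finitely many integer vectors of this cone. Consider the linear form $L=\sum_ia_ip_i-k-\sum_jb_jq_j$. If $L$ is positive on one of these integer vectors, take that vector. Otherwise, since $L(a,b,k)\ge0$, the form vanishes on all of them and on $(a,b,k)$. Then $b\ne0$ by (B2), so one of the integer vectors has a nonzero $b$-part, and we take that one.
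\end{proof}

Fix a fragment $\Psi$ and a set $\Sigma\subseteq\Psi$ closed under subformulae. Consistency refers to $\cL_\R$ in $\Psi$. Call two maximal consistent subsets of $\Psi$ equivalent if they have the same intersection with $\Sigma$, and let $W$ contain one set from each class. Interpret $\phi\in\Psi$ by $\|\phi\|=\{t\in W\mid\phi\in t\}$. Let $\Lambda$ consist of the positive literals in $\Sigma$ and their negations.

\begin{lemma}\label{lem:coherent}
For each $s\in W$, the set $s\cap\Lambda$ is coherent.
\end{lemma}
\begin{proof}
Let $\Gamma\subseteq s\cap\Lambda$ be compatible, written as in~(\ref{eq:gamma}). Its arguments lie in $\Sigma$. So there is a finite $W_0\subseteq W$ that exhibits every combination of truth values that these arguments take in maximal consistent sets. Consequently,
\begin{quote}
$(\dagger)$ a Boolean combination of the arguments of $\Gamma$ that belongs to every member of $W_0$ is a theorem.
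\end{quote}
Put $\phi=\bigwedge_i\phi_i$ and $U=W_0\cap\|\phi\|$. Let $g_i$ be the indicator of $\|\psi_i\|$ on $U$. Let $Q$ be the convex set of subdistributions $\mu$ on $U$ with $\mu(\psi_i)\ge p_i$ for all $i$. Each member of $Q$ meets the positive literals of $\Gamma$.

Suppose that $Q$ is empty. Lemma~\ref{lem:alt}, with no strict inequalities, gives $a_i,k$ such that $\sum_ia_ip_i>k$ and $\sum_ia_ig_i\le k$ on $U$. By $(\dagger)$, the formula $\phi\to\cnt{\sum_ia_i\psi_i\le k}$ is a theorem. Apply Balance to the positive literals of $\Gamma$ with $c_i=\ell=0$, so that the first premise is a tautology. The conclusion contradicts the consistency of $s$. Hence $Q\ne\varnothing$.

Let $J'$ be the set of $j\in J$ such that $\mu(\neg\chi_j)=0$ for all $\mu\in Q$, and put $\chi=\bigwedge_{j\in J'}\chi_j$. Let $e$ be the indicator of $\|\neg\chi\|$ on $U$. No $\mu\in Q$ satisfies $(-e)\cdot\mu<0$. By Lemma~\ref{lem:alt}, there are nonnegative integers $c_i,b,\ell$ with
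$$\sum_ic_ig_i+be\le\ell\mbox{ on }U,\qquad\sum_ic_ip_i\ge\ell,$$
where the second inequality is strict if $b=0$. Summing the first against a member of $Q$ shows that the second is not strict. Thus $b\ge1$. So (B1) holds and, by $(\dagger)$, the formula $\phi\to\cnt{\sum_ic_i\psi_i+\neg\chi\le\ell}$ is a theorem.

We claim that some $\mu_*\in Q$ has $\mu_*(\theta_j)<q_j$ for all $j\in J'$. Otherwise, Lemma~\ref{lem:alt} and $(\dagger)$ give coefficients that satisfy (B2) and make $\phi\to\langle\sum_ia_i\psi_i\le k+\sum_{j\in J'}b_j\theta_j\rangle$ a theorem. Balance then refutes the subset of $\Gamma$ indexed by $I$ and $J'$, again contradicting the consistency of $s$.

For each $j\in J\setminus J'$, choose $\mu_j\in Q$ with $\mu_j(\neg\chi_j)>0$. Form a convex combination of $\mu_*$ and these $\mu_j$ with all weights positive. If the weight of $\mu_*$ is close enough to $1$, the combination meets $\Gamma$.
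\end{proof}

\begin{definition}
Suppose that $W$ and $\Lambda$ satisfy {\rm(F)} or {\rm(P)}. The \emph{canonical game} has non-failure states $W$, one absorbing failure state $f$, the action set $D$ of Lemma~\ref{lem:real}, and $\pi(v)=\{s\in W\mid v\in s\}$. For $s,t\in W$, let $P(s,\delta,t)=M_{s\cap\Lambda}(\delta)(t)$. The remaining probability goes to $f$.
\end{definition}

\begin{lemma}\label{lem:truth}
In the canonical game, $s\Vdash\phi$ iff $\phi\in s$, for all $s\in W$ and $\phi\in\Sigma$.
\end{lemma}
\begin{proof}
Use induction on $\phi$. Variables and Boolean connectives are routine. Let $\phi=[C]_p(\chi,\theta)$. By the induction hypothesis, $\|\chi\|$ and $\|\theta\|$ are the truth sets of $\chi$ and $\theta$. If $\phi\in s$, then $s\Vdash\phi$ by property~1 of Lemma~\ref{lem:real} and (S1). Otherwise $\neg\phi\in s\cap\Lambda$, and $s\nVdash\phi$ by property~2.
\end{proof}

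\begin{theorem}[completeness]\label{thm:complete}
For every sharing structure $\R$, every fragment $\Psi$, and every $\phi\in\Psi$, the following are equivalent:
\begin{enumerate}
\item $\phi$ is a theorem of $\cL_\R$ in $\Psi$,
\item $\phi$ is $\R$-valid,
\item $\phi$ holds at all non-failure states of all finite games.
\end{enumerate}
If $[\varnothing]_1\top\in\Psi$, then the same equivalence holds for games without failure states, once $[\varnothing]_1\top$ is added as an axiom.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sound}, only the implication from 3 to 1 needs proof. Suppose that $\phi$ is not a theorem, and let $\Sigma$ be its set of subformulae. Then (F) holds, the canonical game is finite, and $\phi\notin s$ for some $s\in W$. By Lemma~\ref{lem:truth}, $s\nVdash\phi$.

The additional axiom holds in games with $F=\varnothing$, and the proof of Theorem~\ref{thm:sound} works one game at a time. For completeness, repeat the construction with maximal consistent sets of the extended system, adding the axiom and its subformulae to $\Sigma$. By Lemma~\ref{lem:truth}, no state of $W$ can move to $f$, so $f$ can be deleted.
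\end{proof}

The last part of the theorem applies to the fragment with modalities $[C]_p(\top,\psi)$. This is the next-time fragment of probabilistic ATL with non-strict lower bounds, which is thereby axiomatized under pure, independent, and correlated strategies.

\begin{theorem}\label{thm:old}
For every sharing structure $\R$, a formula of $\Phi$ is $\R$-valid iff it is a theorem of $\cL$. The same holds for $\Phi^+$ and $\cL^+$.
\end{theorem}
\begin{proof}
Theorems of $\cL$ and $\cL^+$ are $\{\varnothing\}$-valid \cite[Theorem~1]{nr19}, so they are theorems of $\cL_{\{\varnothing\}}$ by Theorem~\ref{thm:complete}. Every $\{\varnothing\}$-compatible set is $\R$-compatible. Hence they are theorems of $\cL_\R$, and are $\R$-valid.

For the converse, build the canonical game from maximal consistent sets of $\cL$ or $\cL^+$. Only Lemma~\ref{lem:coherent} used Balance, so it suffices to prove that lemma again. Keep its notation $\Gamma,\phi,U$ and its statement $(\dagger)$. Now all $\psi_i$ and $\theta_j$ are $\top$. Let $p=\max_ip_i$, with $p=0$ if $I$ is empty.

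We have $[E]_p\phi\in s$ whenever $E$ is $A$ or one of the $E_j$. If $I$ is empty, this follows by Necessitation. Otherwise it follows by the Monotonicity rule, Cooperation, and enlargement of the coalition, since the $C_i$ are disjoint subsets of $E$. Therefore, if $q_j\le p$, then $\phi\to\chi_j$ is not a theorem, and by $(\dagger)$ some member of $U$ contains $\neg\chi_j$.

If $U$ is empty, then $q_j>p$ for all $j$. Moreover, $\neg\phi$ is a theorem, so $[A]_p\bot\in s$ and $p=0$. The zero subdistribution then meets $\Gamma$. If $U$ is not empty, choose $r\in(0,1]$ such that $r\ge p$ and $r<q_j$ whenever $p<q_j$. Mass $r$ spread evenly over $U$ meets $\Gamma$.
\end{proof}

\begin{theorem}\label{thm:strong}
Let $\R=\{\varnothing\}$, and let $\Psi$ be a fragment in which neither coalition $\varnothing$ nor coalition $A$ occurs. For any $X\subseteq\Psi$ and $\phi\in\Psi$, we have $X\vDash\phi$ iff $X\vdash\phi$ in the system $\cL_\R$ restricted to $\Psi$.
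\end{theorem}
\begin{proof}
One direction follows from Theorem~\ref{thm:sound}. Suppose that $X\nvdash\phi$, and take $\Sigma=\Psi$. Then (P) holds and $W$ contains all maximal consistent sets. One of them includes $X\cup\{\neg\phi\}$, and Lemma~\ref{lem:truth} gives $X\nvDash\phi$.
\end{proof}

We finish with a semantic consequence of Lemma~\ref{lem:real}, needed in the next two sections. A \emph{pattern} of a finite set $\Delta$ of literals is an assignment of truth values to its arguments. Let $W_\Delta$ be the set of patterns that occur at some non-failure state of some game. Interpret each argument by the patterns in $W_\Delta$ that make it true.

\begin{lemma}\label{lem:criterion}
A finite set $\Delta$ of literals is satisfiable iff it is coherent over $W_\Delta$. In that case it is satisfiable together with any prescribed values of the propositional variables.
\end{lemma}
\begin{proof}
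If $\Delta$ holds at a state, apply Lemma~\ref{lem:joint} to each compatible subset and transfer the mass of each state to its pattern.

Conversely, take $D$ and $M_\Delta$ from Lemma~\ref{lem:real}, with $\Lambda=\Delta$ and $W=W_\Delta$. For each $t\in W_\Delta$, choose a game with a state $s_t$ of pattern $t$. Form the disjoint union of these finitely many games, and add a state $s$ and an absorbing failure state. As the action set, use the product of $D$ and the action sets of the chosen games. Each old state reads only the coordinate of its own game. State $s$ reads the profile $\delta\in D^A$, moves to $s_t$ with probability $M_\Delta(\delta)(t)$, and otherwise fails.

By (S4), strategies can be projected to one coordinate or padded with constants, so unread coordinates do not affect truth. Hence each $s_t$ keeps its pattern, and $\Delta$ holds at $s$ by Lemma~\ref{lem:real}. No transition enters $s$, so its valuation is arbitrary.
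\end{proof}

\section{Incompleteness}\label{sec:incomplete}

By Theorem~\ref{thm:old}, the valid formulae of $\Phi$ do not depend on $\R$. In $\Omega$, the system for one sharing structure is usually incomplete for a larger one. Let $\R^\circ$ consist of the nonempty members of $\R$ that are disjoint from some nonempty member of $\R$.

\begin{theorem}\label{thm:separate}
Formula $\mathrm{Det}(O,O')$ is $\R$-valid iff $O,O'\in\R$. For any two sharing structures, all $\R$-valid formulae are $\R'$-valid iff $\R^\circ\subseteq\R'$.
\end{theorem}
\begin{proof}
If $O,O'\in\R$, use Lemma~\ref{lem:det} and Theorem~\ref{thm:sound}. Otherwise, each compatible subset of~(\ref{eq:det}) omits one of the two negative literals. It is therefore met by the unit mass on a pattern with a suitable value of $v$. By Lemma~\ref{lem:criterion}, the literals~(\ref{eq:det}) are jointly satisfiable, so $\mathrm{Det}(O,O')$ is not valid.

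If $\R^\circ\subseteq\R'$, then every $\R$-compatible set is $\R'$-compatible, and the inclusion of the logics follows from Theorem~\ref{thm:complete}. If $O\in\R^\circ\setminus\R'$, choose a nonempty $O'\in\R$ disjoint from $O$. Then $\mathrm{Det}(O,O')$ is $\R$-valid and not $\R'$-valid.
\end{proof}

In particular, with three or more agents, pure, independent, and correlated strategies give three strictly increasing logics.

Next we show that Theorem~\ref{thm:strong} needs both of its exclusions. The case $C=\varnothing$ below is the argument of \cite[Theorem~4]{nr19}.

\begin{theorem}\label{thm:noncompact}
Let $\R$ be any sharing structure and let $C\in\{\varnothing,A\}$. Suppose that a fragment contains $[C]_p\top$ and $[C]_p\bot$ for all rational $p\in[0,1]$. Then $\vDash$ on this fragment is not the derivability relation of any system whose derivations use finitely many assumptions.
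\end{theorem}
\begin{proof}
It suffices to find an entailment that follows from no finite subset of its assumptions. Let $s_r$ be a state of a one-action game that avoids failure with probability exactly $r$.

For $C=A$, we have
$$\{\neg[A]_{1/m}\top\mid m\ge1\}\vDash[A]_0\bot.$$
Indeed, under the assumptions any complete profile avoids failure with probability less than $1/m$ for every $m$. It therefore has no non-failure outcome and witnesses $[A]_0\bot$. However, $s_{1/(N+1)}$ satisfies the first $N$ assumptions and falsifies the conclusion.

For $C=\varnothing$, we have $\{[\varnothing]_{1-1/m}\top\mid m\ge1\}\vDash[\varnothing]_1\top$, while $s_{1-1/N}$ satisfies the first $N$ assumptions and falsifies the conclusion.
\end{proof}

The case $C=A$ applies to $\Phi^+$. Thus $\cL^+$ is not strongly complete for the semantics of~\cite{nr19}, contrary to Theorem~3 of that preprint. The last step of its Lemma~11 treats a probability known to be at least $p$ as positive, which is unjustified when $p=0$. Weak completeness of both systems does hold, by Theorem~\ref{thm:old}, whose proof does not use that lemma. We make no claim about the strong completeness theorem of~\cite{nr21}, which is stated for games with stochastic failures.

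\section{Decidability}\label{sec:decide}

Decidability of $\cL$ and $\cL^+$ for rational subscripts is observed in~\cite{nr19}, without a complexity bound. Lemma~\ref{lem:criterion} gives the exact complexity for the whole of $\Omega$.

\begin{theorem}
Let subscripts be rational and written in binary. For each fixed $A$ and $\R$, satisfiability in $\Omega$ is PSPACE-complete. It remains in PSPACE if $A$ and the list of maximal members of $\R$ are part of the input.
\end{theorem}
\begin{proof}
We use a depth-first recursion of the kind standard in modal logic~\cite{l77,sp09}. Enumerate the truth assignments to those variables and modal subformulae that occur outside all modalities. Each assignment that makes the formula true determines a set $\Delta$ of literals. By Lemma~\ref{lem:criterion}, the formula is satisfiable iff, for one such $\Delta$, every compatible $\Gamma\subseteq\Delta$ is met by a subdistribution $\mu$ on $W_\Delta$.

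This condition on $\mu$ involves only $2|\Gamma|+1$ linear quantities: the total mass and two masses per literal. By Carath\'eodory's theorem for cones, a support of at most $2|\Gamma|+1$ patterns suffices. Enumerate such supports, testing each pattern for satisfiability by a recursive call. For each negative literal $\neg[E]_q(\chi,\theta)$, enumerate the choice between $\mu(\neg\chi)>0$ and $\mu(\theta)<q$. What remains is a system of strict and non-strict rational linear inequalities of polynomial size, decidable in polynomial time.

Each recursive call concerns a conjunction of subformulae of the input and their negations, and has smaller modal depth than its caller. When $\Delta$ is empty, no call is needed. All enumerations reuse space, so the total space is polynomial.

For hardness, translate the modality $\Box$ of the modal logic K as $[\varnothing]_0$. This is the box of the relation on $\cF$ ``reachable in one step with positive probability under some profile''. Conversely, a finite Kripke model becomes a one-action game in which each state moves uniformly to its successors, or fails if it has none. Logic K has the finite model property and is PSPACE-hard~\cite{l77}.
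\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have axiomatized coalition power with lower bounds on the probabilities of arbitrary goals, for every pattern of shared randomness over finite action sets. Randomization contributes a single principle: disjoint groups that each have a common die can exercise their spoiling powers simultaneously. The realization lemma shows that nothing more is forced.

Our results do not cover temporal operators, randomization over infinite action sets, or modalities with strict lower bounds. The last of these appears to need a new construction, because ours relies on negative literals being stable under small errors.

\end{document}
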